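# Online Sparse-Low-Rank Decomposition Must Nearly Square the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Online robust PCA splits each arriving vector, irrevocably, into a low-rank part and a sparse part. Suppose that in hindsight every vector differs in at most $s$ coordinates from a point of one $r$-dimensional subspace. We show that no online algorithm can approach these parameters, whatever its running time: keeping the sparsity below $r^{o(1)}s$ requires rank $r^{2-o(1)}$. The hard streams have $\pm1$ entries and are built from dense Ruzsa–Szemerédi graphs. They also force a polynomial loss for every entrywise $\ell_p$ error with $p<2$, in contrast to ordinary online PCA. Conversely, sparsity $\lceil(1+\epsilon)s\rceil$ is always attainable with rank $\widetilde O(r^4/\epsilon^2)$, without incoherence or stochastic assumptions. If some unknown set of $r$ coordinates is never corrupted and determines the low-rank part, rank $\widetilde O(r^2/\epsilon^2)$ suffices. The lower bound holds in this case too, so its exponent is exact there.

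## 1 Introduction

Many adaptive methods assume that a sequence of high-dimensional vectors is the sum of a low-rank sequence and a sparse one. To use this structure during learning, they must separate the two parts as the vectors arrive.

A recent example is SLR-FTRL, introduced in *Adaptive Online Convex Optimization via Sparse-Low-Rank Gradient Decomposition*, which we cite as [SLR]. Its Assumption 3 says that the gradients have a decomposition with rank $r$ and sparsity $s$. Its Assumption 4 separately postulates an online oracle that finds one with the same parameters. The guarantees cited for such oracles need incoherence and stochastic conditions. This raises a basic question: *if a good decomposition exists, how good a decomposition can be found online?*

A greedy rule gives a first answer. Store the new vector if it differs in more than $(r+1)s$ coordinates from every combination of stored vectors. Otherwise output the nearest combination. The true low-rank parts of the stored vectors are linearly independent, so this rule has rank at most $r$ and sparsity at most $(r+1)s$. For squared error, nearly optimal online approximation needs only a logarithmic increase in rank. One might therefore expect a small increase in rank to remove the factor $r+1$.

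We show that it does not, and that a polynomial increase does.

**Table 1.** Exact decomposition of a stream that has rank $r$ and sparsity $s$ in hindsight.

| Method | Extra condition | Rank | Sparsity |
|---|---|---|---|
| Greedy rule | none | $r$ | $(r+1)s$ |
| Theorem 2 | none | $\widetilde O(r^4/\epsilon^2)$ | $\lceil(1+\epsilon)s\rceil$ |
| Theorem 2 | bounded integer coefficients | $\widetilde O(r^3/\epsilon^2)$ | $\lceil(1+\epsilon)s\rceil$ |
| Theorem 2 | unknown anchor coordinates | $\widetilde O(r^2/\epsilon^2)$ | $\lceil(1+\epsilon)s\rceil$ |
| **Lower bound (Theorem 1)** | holds under both conditions | $r^{2-o(1)}$ | any $r^{o(1)}s$ |

Our contributions are as follows.

- **Lower bound.** There are sign streams on which every online algorithm of rank at most $r^{2-\gamma}$ gets the sign of a fifth of all entries wrong. Yet a rank-$r$ subspace fits all but a polynomially small fraction of every vector exactly.
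- **Upper bound.** Polynomial rank always gives nearly optimal sparsity on every round. The algorithm is information-theoretic and does not run in polynomial time.
- **Consequences.** The oracle of [SLR] need not exist under its structural assumption, even with polynomial slack in both parameters. Online $\ell_1$ low-rank approximation cannot combine near-linear rank with a polylogarithmic approximation ratio.

## 2 Related Work

We draw on work in robust PCA, online low-rank approximation, and combinatorics.

### 2.1 Sparse-Plus-Low-Rank Decomposition

Candès et al. (2011) and Chandrasekaran et al. (2011) recover both components offline under incoherence conditions. Online guarantees, such as those of Feng et al. (2013) and Lois and Vaswani (2015), assume a model for the data. Without such conditions the components are not identifiable. We ask only for some decomposition of small rank and sparsity, which is an online form of matrix rigidity (Valiant, 1977).

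### 2.2 Online Low-Rank Approximation

For squared error, Bhaskara et al. (2019) obtain nearly optimal error online with rank linear in $r$ up to logarithmic factors. Woodruff and Yasuda (2023) give online subset selection algorithms for entrywise $\ell_p$ error.

The closest lower bounds we know are those of Song et al. (2017) and Mahankali and Woodruff (2021). They prove polynomial distortion for $1\le p<2$ when the approximation must be spanned by input columns. Our bounds allow arbitrary output vectors, memory and computation. The only restriction is that outputs are irrevocable.

### 2.3 Induced Matchings and Mistake Bounds

Alon, Moitra and Sudakov (2012) constructed nearly complete graphs that split into few induced matchings. Lemma 1 is a bipartite version of their construction. Such matchings let many messages share a transmission (Birk et al., 1993), an idea also used in coded caching (Shanmugam et al., 2017). We use them to let many parts of a stream share a basis vector. The rank lower bound counts sign patterns, following Alon, Frankl and Rödl (1985).

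The algorithm uses exponential weights (Littlestone and Warmuth, 1994), experts indexed by sets of rounds (Ben-David et al., 2009), and weighted copies of a learner that guess missing feedback (Auer and Long, 1999). Our guesses range over a continuum, so we weight them by algebraic degree and dimension.

## 3 Preliminaries and Problem Setup

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$, and $\|x\|_0$ for the number of nonzero entries of $x$. For a sign matrix $G$ and a real matrix $L$ of the same size, $\mathrm{err}(G,L)$ counts the entries with $G_{ij}L_{ij}\le0$. Each such entry has $|G_{ij}-L_{ij}|\ge1$. The notation $\widetilde O$ hides factors polylogarithmic in $d,T,1/\epsilon$ and $1/\delta$.

### 3.2 Online Decomposition Protocol

A stream $g_1,\dots,g_T\in\mathbb R^d$ is fixed in advance. At round $t$, a possibly randomized algorithm sees $g_t$ and outputs $\hat L_t\in\mathbb R^d$. Let $G$ and $\hat L$ be the matrices with these columns. The algorithm's *rank* is $\mathrm{rank}(\hat L)$, and its *sparsity* is $\max_t\|g_t-\hat L_t\|_0$. It knows $d$, $T$ and the integers $r,s\in[d]$ below.

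### 3.3 Assumptions

**Assumption 1 (Sparse-Low-Rank Stream).** There are $U\in\mathbb R^{d\times r}$ and $v_1,\dots,v_T\in\mathbb R^r$ with $\|g_t-Uv_t\|_0\le s$ for all $t$.

This is Assumption 3 of [SLR] with no dense noise. The next two conditions are optional.

**Assumption 2 (Integer Coefficients).** In Assumption 1, $v_t\in\{-M,\dots,M\}^r$ for a known integer $M\ge1$.

**Assumption 3 (Anchors).** In Assumption 1, $v_t=g_t|_R$ for all $t$, where $R$ is an unknown list of $r$ coordinates.

After a change of basis, Assumption 3 holds whenever the coordinates in $R$ are never corrupted and the corresponding submatrix of $U$ is invertible.

## 4 Constructions

### 4.1 The Hard Stream

Let $H\subseteq X\times Y$ be a bipartite graph with $|Y|\le|X|=n$. Call an edge coloring *induced* if any two distinct edges $(x,y),(x',y')$ of the same color satisfy $(x,y')\notin H$ and $(x',y)\notin H$. In particular, every color class is a matching.

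Fix a matrix $A\in\{\pm1\}^{X\times[n]}$. Index the coordinates by $(x,\ell)\in X\times[n^4]$, so that $d=n^5$. Draw independent uniform vectors $f_y\in\{\pm1\}^d$ for $y\in Y$. The stream has one phase for each $y\in Y$, in a fixed order. Phase $y$ consists of the $n$ vectors

$$g_{y,j}(x,\ell)=A(x,j)\,f_y(x,\ell),\qquad j\in[n].\tag{1}$$

Thus $T=n|Y|$.

In hindsight, one basis vector serves all edges of a color: for each such edge $(x,y)$, it holds $f_y$ on the coordinates belonging to $x$. An online algorithm cannot form this vector, because it involves signs from later phases.

### 4.2 A Predictor for Known Coefficients

Fix $\epsilon\in(0,1]$, and let $m$ be the least positive integer with

$$m>8r\epsilon^{-2}\ln(emd).\tag{2}$$

Then $m=\widetilde O(r/\epsilon^2)$.

A *history* is a sequence $(g^1,v^1),\dots,(g^k,v^k)$ with $k\le m$, $g^j\in\mathbb R^d$ and $v^j\in\mathbb C^r$. Complex coefficients are needed in Section 4.3. All products are bilinear, without conjugation.

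For $C\subseteq[k]$, let $V_C$ have rows $v^j$, $j\in C$, and put $\Delta_C=\det(V_CV_C^\top)$. For each coordinate $i$, define

$$\hat u_{i,C}=V_C^\top(V_CV_C^\top)^{-1}(g^j_i)_{j\in C}$$

if $\Delta_C\ne0$, and $\hat u_{i,C}=0$ otherwise. We take $\Delta_\emptyset=1$ and $\hat u_{i,\emptyset}=0$.

Build a set $B$ of *pivots* by scanning the history and adding $j$ whenever $\Delta_{B\cup\{j\}}\ne0$. For real coefficients, $j$ is a pivot exactly when $v^j$ is outside the span of its predecessors.

An *expert* is a set $J\subseteq[m]$. After $j$ pairs, it trusts the positions $C_j(J)=(B\triangle J)\cap[j]$. It *errs* on coordinate $i$ at position $j$ if $j$ is not a pivot and $\langle\hat u_{i,C_{j-1}(J)},v^j\rangle\ne g^j_i$. If it has erred $N$ times on coordinate $i$, its weight for that coordinate is

$$(md)^{-|J|}e^{-\epsilon N/2}.$$

The history defines a random matrix $\hat U$ with independent rows. Row $i$ is $\hat u_{i,C_k(J)}$, where $J$ is drawn in proportion to the weights for coordinate $i$. The *loss* of the history on a new pair $(g,v)$ is $\mathbb E\|g-\hat Uv\|_0$.

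### 4.3 Guessing the Coefficients

Put $s'=\lceil(1+\epsilon)s\rceil$ and $\kappa=\lceil\log_2(2T^2/\delta)\rceil$. Draw independent uniform seeds $\omega_0,\dots,\omega_T\in[0,1]^{\kappa\times d}$.

A set of rounds $I$ with $|I|\le m$ and a guess $\theta\in(\mathbb C^r)^I$ of their coefficients form a history. Use the seed $\omega_{\max I}$, with $\max\emptyset=0$, to draw $\kappa$ independent copies of its matrix $\hat U$ by inverse transform sampling. We say that $(I,\theta)$ *covers* $g$ if one of these copies has $\|g-\hat Uv\|_0\le s'$ for some $v\in\mathbb C^r$.

A *candidate* is a pair $(I,Z)$, where $Z\subseteq(\mathbb C^r)^I$ is an irreducible affine variety. Given $g$, Lemma 6 supplies a polynomial $F$, not identically zero on $Z$, of degree at most

$$D=2r(dm+1)(m+1)^r+2r(r+1)\kappa(2d+2)^{r+1},$$

such that either all points of $Z\setminus\{F=0\}$ cover $g$ or none do. In the first case we say that the candidate covers $g$.

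Let $\mathcal Z_t$ be the following collection of possible locations for $v_t$.

- In general, it is the single variety $\mathbb C^r$.
- Under Assumption 2, it consists of the points of $\{-M,\dots,M\}^r$.
- Under Assumption 3, each candidate also carries a list $R$, inherited by its successors, and $\mathcal Z_t$ is the single point $g_t|_R$.

Set $\Lambda=8D$. In these three cases, respectively, let $\Gamma$ be $8\Lambda^r$, $8(2M+1)^r$ and $8$. A candidate has weight

$$\mathrm{wt}(I,Z)=\deg(Z)\,\Lambda^{\dim Z}\,\Gamma^{m-|I|}\ \ge 1.$$

**Algorithm 1.**

1. Set $W=\{0\}$. Start with the candidate $(\emptyset,\mathbb C^0)$, or under Assumption 3 with one copy for each list $R$. Call Sample.
2. At round $t$, if the candidates that cover $g_t$ carry less than half of the total weight, *refresh*. Add $g_t$ to $W$, replace each candidate $(I,Z)$ by all of the following, and call Sample:
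   - itself, if it covers $g_t$;
   - $(I,Z')$ for each irreducible component $Z'$ of $Z\cap\{F=0\}$;
   - $(I\cup\{t\},Z\times Z')$ for each $Z'\in\mathcal Z_t$, if $|I|<m$.
3. Output a point $\hat L_t\in W$ minimizing $\|g_t-\hat L_t\|_0$.

*Sample* draws $\kappa$ independent candidates in proportion to weight. From each it draws a point $\theta\in Z$, using a distribution that gives no mass to proper subvarieties. It enlarges the subspace $W$ by the real and imaginary parts of all columns of the $\kappa$ matrices of $(I,\theta)$. If no candidate remains, there are no further samples or refreshes.

## 5 Theoretical Analysis

We state six supporting lemmas, the lower bound, the upper bound and two corollaries. Proofs are in Appendix A.

### 5.1 Supporting Lemmas

**Lemma 1 (Induced Colorings; after Alon, Moitra and Sudakov).** Let $q\ge2$ and $h\ge1$ be integers, and put $n=q^h$ and $\zeta=4e^{-2h/q^4}$. There is a graph $H\subseteq X\times Y$ with $|X|=n$ and $|Y|=\lceil n/2\rceil$ in which every $y\in Y$ has at most $\zeta n$ non-neighbors. It has an induced coloring with at most $(14q)^h$ colors.

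**Lemma 2 (Decomposition in Hindsight).** Suppose $H$ has an induced coloring with at most $r$ colors, and every $y\in Y$ has at most $\zeta n$ non-neighbors. Then the stream (1) satisfies $\|g_t-Uv_t\|_0\le\zeta d$ for some $U\in\mathbb R^{d\times r}$ and nonrandom $v_t\in\{0,\pm1\}^r$. If all color classes have size at most $\tau$, then also $\mathbb E\|g_t-Uv_t\|_2^2\le2\tau d$.

**Lemma 3 (A Rigid Sign Matrix).** For $n\ge10^6$, there is $A\in\{\pm1\}^{n\times n}$ such that $\mathrm{err}(A,L)\ge0.49n^2$ whenever $\mathrm{rank}(L)\le10^{-6}n$.

**Lemma 4 (Each Phase Needs New Dimensions).** Let $n$ be sufficiently large, and take $A$ from Lemma 3. Fix a subspace $W_0\subseteq\mathbb R^d$ of dimension at most $n^2$, and let $G_y$ be the $d\times n$ matrix of phase $y$. With probability at least $1-e^{-n}$ over $f_y$, every $L\in\mathbb R^{d\times n}$ with

$$\dim(W_0+\mathrm{col}\,L)\le\dim W_0+10^{-6}n$$

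satisfies $\mathrm{err}(G_y,L)\ge0.24\,dn$.

**Lemma 5 (Mistake Bound).** Let $(g^j,v^j)_{j\in[m]}$ be real pairs with $\|g^j-Uv^j\|_0\le s$ for a common $U\in\mathbb R^{d\times r}$. For some $j$, the first $j-1$ pairs have loss at most $(1+\epsilon)s$ on the $j$-th.

**Lemma 6 (Generic Behavior).** Fix the stream, the seeds, a candidate $(I,Z)$ and a vector $g$. There is a polynomial $F$ of degree at most $D$, not identically zero on $Z$, such that whether $(I,\theta)$ covers $g$ is the same for all $\theta\in Z\setminus\{F=0\}$.

### 5.2 Main Result: A Nearly Quadratic Lower Bound

**Theorem 1.** For every $\gamma>0$ there is $c>0$ such that the following holds for all sufficiently large $r$. There are $T\le r^2$, $d\le r^5$, $s\le r^{-c}d$, and a distribution on streams in $\{\pm1\}^d$ that always satisfy Assumption 1, such that every online algorithm has, with probability $1-o(1)$,

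$$\mathrm{rank}(\hat L)>r^{2-\gamma}\qquad\text{or}\qquad\mathrm{err}(G,\hat L)\ge dT/5.$$

In the second case its sparsity is at least $d/5\ge r^cs/5$.

*Remark 1.* The coefficients $v_t$ lie in $\{0,\pm1\}^r$ and are not random. Neither are the sets of coordinates that may be corrupted. The theorem therefore holds even if both are announced in advance.

We can also append $v_t$ to $g_t$ as $r$ extra coordinates. The extended stream satisfies all three assumptions. An algorithm for it gives one for the original stream by deleting these coordinates, so the rank and sparsity lower bounds persist.

### 5.3 Upper Bound

**Theorem 2.** Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. Under Assumption 1, Algorithm 1 has sparsity at most $\lceil(1+\epsilon)s\rceil$ with probability at least $1-\delta$. Its rank is always at most

- $\widetilde O(r^4/\epsilon^2)$ in general;
- $\widetilde O(r^3\log(2M)/\epsilon^2)$ under Assumption 2;
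- $\widetilde O(r^2/\epsilon^2)$ under Assumption 3.

*Remark 2.* Suppose $d$ and $T$ may be polynomially large in $r$, and the allowed sparsity is between $2s$ and $r^{o(1)}s$. With anchors, the optimal worst-case rank is then $r^{2\pm o(1)}$. The same holds when the coefficients are observed, since they can be appended as anchors. Without side conditions, we place the exponent between $2$ and $4$ but do not determine it.

### 5.4 Corollaries

**Corollary 3 (Decomposition Oracles).** On the streams of Theorem 1, suppose an online oracle outputs $\hat L_t,\hat S_t$ with $\mathrm{rank}(\hat L)\le r^{2-\gamma}$ and $\|\hat S_t\|_0\le r^cs/10$. With probability $1-o(1)$,

$$\sum_t\|g_t-\hat L_t-\hat S_t\|_2^2\ \ge\ \frac1{10}\sum_t\|g_t\|_2^2.$$

The left side is the error that [SLR] bounds by $\mathcal E_T^2$. It is zero in hindsight, but every such oracle is within a constant factor of simply outputting zero.

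**Corollary 4 (Entrywise $\ell_p$ Error).** For every $p\in(0,2)$ there is $c_p>0$ with the following property. For all large $r$, there is a distribution on sign streams with $d,T\le\mathrm{poly}(r)$ on which every online algorithm has, with probability $1-o(1)$,

$$\mathrm{rank}(\hat L)>r^{1+c_p}\qquad\text{or}\qquad\|G-\hat L\|_p^p\ \ge\ dT/5\ \ge\ r^{c_p}\min_{\mathrm{rank}(L)\le r}\|G-L\|_p^p.$$

Here the matrix norms are entrywise.

## 6 Conclusion

A sparse-plus-low-rank decomposition that exists in hindsight can always be matched online with nearly the same sparsity and polynomially larger rank. In the worst case the rank must be nearly squared, and a polynomial loss remains for every $\ell_p$ error with $p<2$. Three questions remain open: the exact exponent without anchors, the exact exponent for $\ell_1$, and how much of Theorem 2 can be achieved in polynomial time.

## A Proofs

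Besides Hoeffding's inequality, we use three published facts.

**(F1)** If $N\ge P$, then $N$ real polynomials of degree at most $b$ in $P$ variables realize at most $(8ebN/P)^P$ sign patterns in $\{-,0,+\}^N$ (Warren, 1968; this form is in Goldberg and Jerrum, 1995).

**(F2)** Let $Z$ be an irreducible complex affine variety, and let $F$ be a polynomial not identically zero on $Z$. The irreducible components of $Z\cap\{F=0\}$ have dimension $\dim Z-1$, and their degrees sum to at most $\deg F\cdot\deg Z$ (Bézout's inequality; see Heintz, 1983).

**(F3)** A sum of independent Bernoulli variables with integer mean $k$ is at most $k$ with probability at least $1/2$ (Jogdeo and Samuels, 1968). Adding further Bernoulli variables shows that the same holds when the mean is at most $k$.

### A.1 Proof of Lemma 1

Let $X=[q]^h$, and let $\mu$ be the mean of $\|x-y\|_2^2$ for independent uniform $x,y\in X$. Call $(x,y)$ an edge if $\big|\|x-y\|_2^2-\mu\big|\le h$.

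By Hoeffding's inequality, at most a $\zeta/2$ fraction of pairs are non-edges. By Markov's inequality, at least half of all $y$ have at most $\zeta n$ non-neighbors. Let $Y$ consist of $\lceil n/2\rceil$ of them.

The number of $u\in\mathbb Z^h$ with $\|u\|_2^2\le2h$ is at most

$$e^h\Big(\sum_{k\in\mathbb Z}e^{-k^2/2}\Big)^h\le7^h.$$

Greedy coloring therefore gives a map $\chi:X\to[7^h]$ that separates distinct points at squared distance at most $2h$. Give the edge $(x,y)$ the color $(x+y,\chi(x))$. This uses at most $(2q)^h7^h$ colors.

Suppose distinct edges $(x,y)$ and $(x',y')$ have the same color. Then $x\ne x'$ and $\chi(x)=\chi(x')$, so $\|x-x'\|_2^2>2h$. Put $a=x-y$ and $a'=x'-y'$. Since $x+y=x'+y'$,

$$x-y'=x'-y=\frac{a+a'}2,\qquad x-x'=\frac{a-a'}2.$$

The parallelogram law gives

$$\|x-y'\|_2^2=\frac{\|a\|_2^2+\|a'\|_2^2}2-\|x-x'\|_2^2<\mu-h.$$

Hence neither $(x,y')$ nor $(x',y)$ is an edge. ∎

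### A.2 Proof of Lemma 2

Write $\alpha(x,y)$ for the color of an edge. For each color $\alpha$, define $u_\alpha(x,\ell)=f_y(x,\ell)$ if $x$ lies on an edge $(x,y)$ of color $\alpha$, and $u_\alpha(x,\ell)=0$ otherwise. Let these vectors, padded with zero vectors, be the columns of $U$. Set

$$L_{y,j}=\sum_{x:(x,y)\in H}A(x,j)\,u_{\alpha(x,y)}.$$

The edges at $y$ have distinct colors. So $L_{y,j}=Uv_{y,j}$ for a nonrandom $v_{y,j}\in\{0,\pm1\}^r$.

Consider a coordinate $(x',\ell)$ with $(x',y)\in H$. The term $x=x'$ equals $g_{y,j}(x',\ell)$. A term with $x\ne x'$ could be nonzero only if some edge $(x',y')$ had the color of $(x,y)$. That would force $(x',y)\notin H$. Thus $g_{y,j}$ and $L_{y,j}$ differ only at coordinates belonging to non-neighbors of $y$, and there are at most $\zeta d$ of these.

Now let $(x',y)\notin H$, and let $\nu(x')$ count the colors present at both $x'$ and $y$. The entry $(g_{y,j}-L_{y,j})(x',\ell)$ is a signed sum of $f_y(x',\ell)$ and of $f_{y'}(x',\ell)$ for $\nu(x')$ distinct neighbors $y'$ of $x'$. These signs are independent, so the second moment is $1+\nu(x')$. There are at most $n$ colors at $y$, so $\sum_{x'}\nu(x')\le n\tau$. The total second moment is at most $n^4(n+n\tau)\le2\tau d$. ∎

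### A.3 Proof of Lemma 3

Let $k=\lfloor10^{-6}n\rfloor$. The entries of a matrix of rank at most $k$ are quadratic polynomials in $2nk$ variables. By (F1), such matrices have at most

$$(8en/k)^{2nk}\le\exp(4\cdot10^{-5}n^2)$$

sign patterns. For a fixed pattern and a uniform $A$, each entry is an error independently with probability at least $1/2$. Fewer than $0.49n^2$ errors occur with probability at most $\exp(-2\cdot10^{-4}n^2)$. A union bound finishes the proof. ∎

### A.4 Proof of Lemma 4

Let $k=\lfloor10^{-6}n\rfloor$. Every admissible $L$ can be written as

$$L_{ij}=w_j(i)+\langle z_i,\beta_j\rangle,\qquad w_j\in W_0,\quad z_i,\beta_j\in\mathbb R^k.$$

Write $\phi=(w_j,\beta_j)_{j\in[n]}$. It is described by at most $2n^3$ real parameters. The vectors $z_i$ have too many parameters for a union bound, so we minimize over them. For $i=(x,\ell)$ and $\sigma=\pm1$, define

$$e_i^\sigma(\phi)=\min_{z\in\mathbb R^k}\frac1n\,\#\big\{j:\ \sigma A(x,j)\big(w_j(i)+\langle z,\beta_j\rangle\big)\le0\big\}.$$

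These numbers do not depend on $f_y$, and

$$\frac{\mathrm{err}(G_y,L)}{dn}\ \ge\ \frac1d\sum_ie_i^{f_y(i)}(\phi).\tag{3}$$

*A fixed $\phi$ fails.* Let $z^+$ and $z^-$ attain the two minima for $i=(x,\ell)$. If $j$ is counted in neither, adding the two strict inequalities gives $A(x,j)\langle z^+-z^-,\beta_j\rangle>0$. Hence

$$e_i^++e_i^-\ \ge\ \rho_x:=\min_z\frac1n\#\{j:A(x,j)\langle z,\beta_j\rangle\le0\}.$$

The minimizers for the $\rho_x$ define an $n\times n$ matrix of rank at most $k$. By Lemma 3, the average of $\rho_x$ is at least $0.49$.

For fixed $\phi$, the right side of (3) is therefore an average of $d$ independent variables in $[0,1]$, with overall mean at least $0.245$. It falls below $0.24$ with probability at most $e^{-d/20000}$.

*Few values of $\phi$ matter.* Let $N_i(\phi)$ be the $(n+1)\times(k+1)$ matrix with rows $(\beta_j,w_j(i))$ for $j\in[n]$, and last row $(0,1)$. The value $e_i^\sigma$ is determined by which subsets $J\subseteq[n]$ make the following system in $(z,z_0)$ feasible:

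$$z_0>0,\qquad\sigma A(x,j)\big(\langle z,\beta_j\rangle+z_0w_j(i)\big)>0\quad(j\in J).$$

By Gordan's theorem, the system is infeasible exactly when the corresponding signed rows of $N_i$ have a nonzero nonnegative linear dependence. One of minimal support is supported on a minimally dependent set of rows. Its coefficients are then given by minors, through Cramer's rule. So the signs of all minors of all the $N_i$ determine the whole table $(e_i^\sigma)$.

There are at most $d\,2^{2n+2}$ such minors, each of degree at most $n$ in the parameters of $\phi$. By (F1), the number of tables is at most

$$\big(8en\,d\,2^{2n+2}\big)^{2n^3}=\exp(O(n^4)).$$

Since $d=n^5$, a union bound over tables gives failure probability at most $e^{-n}$ for large $n$. ∎

### A.5 Proof of Lemma 5

Suppose every loss exceeds $(1+\epsilon)s$. There are at most $r$ pivots, so there are $m'\ge m-r$ other positions.

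Fix a coordinate $i$. Call position $j$ *clean* if $g_i^j=(Uv^j)_i$. Let $K_i$ be the greedy basis among the clean positions, and let $b_i$ count the pivots that are not clean. Then $\sum_ib_i\le rs$.

Every clean pivot belongs to $K_i$, and $|K_i|\le|B|$. Thus $|K_i\setminus B|\le b_i$, and the expert $J_i=B\triangle K_i$ has size at most $2b_i$. This expert trusts exactly the positions of $K_i$ seen so far.

At a clean position $j\notin K_i$, the vector $v^j$ is spanned by earlier trusted vectors, so the expert is correct. Its number of errors $N_i$ therefore satisfies

$$\sum_iN_i\le m's+rs.$$

Put $\eta=\epsilon/2$. The total weight for coordinate $i$ starts at $(1+1/(md))^m\le e^{1/d}$. At a non-pivot position $j$ it is multiplied by $1-(1-e^{-\eta})\lambda_{ij}$, where $\lambda_{ij}$ is the probability of mispredicting $g_i^j$. It ends at no less than $(md)^{-2b_i}e^{-\eta N_i}$. Taking logarithms and summing over $i$ gives

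$$(1-e^{-\eta})(1+\epsilon)m's\le\eta(m'+r)s+2rs\ln(md)+1.$$

We have $(1-e^{-\eta})(1+\epsilon)\ge\eta(1-\epsilon/4)(1+\epsilon)\ge\eta(1+\epsilon/2)$. Hence $m'\le r\epsilon^{-2}(8\ln(md)+6)$, and

$$m\le m'+r\le8r\epsilon^{-2}\ln(emd).$$

This contradicts (2). ∎

### A.6 Proof of Lemma 6

Only sets $C$ of size at most $r$ can have $\Delta_C\ne0$. For these, put

$$P_{i,C}=V_C^\top\mathrm{adj}(V_CV_C^\top)(g_i^j)_{j\in C}.$$

Consider all the polynomials $\Delta_C$ and $\langle P_{i,C},v^j\rangle-\Delta_Cg_i^j$ in $\theta$. There are at most $(dm+1)(m+1)^r$ of them, each of degree at most $2r$. Let $F_1$ be the product of those not identically zero on $Z$.

On $Z\setminus\{F_1=0\}$, the set of these polynomials that vanish is constant. So are the pivots and all expert weights. Since the seed is fixed, so are the sampled trusted sets.

In each of the $\kappa$ matrices $[\hat U,g]$, multiply each row that has a nonzero $\Delta_C$ by that determinant. This preserves the rank of every submatrix, and the entries become polynomials of degree at most $2r$. These matrices have at most $\kappa(2d+2)^{r+1}$ minors in total, each of degree at most $2r(r+1)$. Let $F_2$ be the product of those not identically zero on $Z$.

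By irreducibility, $F=F_1F_2$ is not identically zero on $Z$, and $\deg F\le D$. Off its zero set, all submatrix ranks are constant. Covering means that, for some copy and some $\max(d-s',0)$ rows, the restrictions of $\hat U$ and $[\hat U,g]$ have equal rank. So covering is constant there as well. ∎

### A.7 Proof of Theorem 1

Consider the stream (1), with $A$ from Lemma 3. Before phase $y$, the span $W_0$ of the algorithm's outputs is independent of $f_y$ and has dimension at most $T\le n^2$. With probability at least $1-ne^{-n}$, the conclusion of Lemma 4 therefore holds in every phase.

If $\mathrm{rank}(\hat L)\le10^{-7}T$, at most a tenth of the phases increase the rank by more than $10^{-6}n$. Each remaining phase contributes at least $0.24\,dn$ errors. Thus, with probability $1-o(1)$,

$$\mathrm{rank}(\hat L)>10^{-7}T\qquad\text{or}\qquad\mathrm{err}(G,\hat L)\ge dT/5.\tag{4}$$

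Fix $q$ with $2\ln q/\ln(14q)>2-\gamma$. Given $r$, let $h$ be the largest integer with $(14q)^h\le r$, and use the graph of Lemma 1. By Lemma 2, Assumption 1 always holds with $s=\lfloor\zeta d\rfloor$.

Since $n\le r$, we have $T\le r^2$ and $d\le r^5$. With $c=1/(q^4\ln(14q))$, we have $\zeta=O(r^{-2c})$, so $s\le r^{-c}d$ for large $r$. Finally,

$$T\ge\frac{n^2}2\ge\frac12\Big(\frac r{14q}\Big)^{2\ln q/\ln(14q)}.$$

So $10^{-7}T\ge r^{2-\gamma}$ for large $r$, and (4) proves the theorem. ∎

### A.8 Proof of Theorem 2

*Rank.* At a refresh, the retained candidates carry less than half of the old total weight. By (F2), the components of the intersections carry at most a fraction $D/\Lambda=1/8$. Taking a product with a point or an affine space preserves degree. So the candidates with enlarged index sets carry at most a fraction

$$\Gamma^{-1}\sum_{Z'\in\mathcal Z_t}\Lambda^{\dim Z'}=1/8.$$

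Each refresh thus multiplies the total weight by at most $3/4$.

The initial weight is $\Gamma^m$, or at most $d^r\Gamma^m$ under Assumption 3. Every candidate has weight at least one. Hence there are $O(m\log\Gamma+r\log d)$ refreshes. Each of them, and the initialization, adds at most $2\kappa^2r+1$ dimensions to $W$. The three bounds follow from $m=\widetilde O(r/\epsilon^2)$ and $\log D=\widetilde O(r)$.

*The true history stays short.* Write $\theta_I^*=(v_t)_{t\in I}$, and put $I_0=\emptyset$. Let $I_t=I_{t-1}\cup\{t\}$ if round $t$ is a refresh, $|I_{t-1}|<m$, and $(I_{t-1},\theta^*_{I_{t-1}})$ does not cover $g_t$. Otherwise let $I_t=I_{t-1}$.

The set $I_t$ depends only on the stream and on $\omega_0,\dots,\omega_{t-1}$. So whenever a new set $I$ appears in this sequence, its seed is independent of that event.

Suppose the true history on $I$ has loss at most $(1+\epsilon)s$ on a later pair $(g_t,v_t)$. The rows of $\hat U$ are independent, so by (F3) each copy has $\|g_t-\hat Uv_t\|_0\le s'$ with probability at least $1/2$. The history then fails to cover $g_t$ with probability at most $2^{-\kappa}$.

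By a union bound, with probability at least $1-T^2 2^{-\kappa}$, every round added to the history has loss greater than $(1+\epsilon)s$. On this event, Lemma 5 gives $|I_t|<m$ for all $t$.

*A candidate always survives.* On the same event, we claim that after round $t$ some candidate $(I_t,Z)$ has $\theta^*_{I_t}\in Z$. Under Assumption 3 it also carries the true list $R$. This holds initially, and only a refresh can affect it. There are three cases at a refresh.

1. If the true history does not cover $g_t$, use $(I_{t-1}\cup\{t\},Z\times Z')$ with $v_t\in Z'$.
2. If both the true history and the candidate cover $g_t$, the candidate is retained.
3. If the true history covers $g_t$ but the candidate does not, Lemma 6 gives $F(\theta^*_{I_{t-1}})=0$. Use a component of $Z\cap\{F=0\}$ containing that point.

*Sparsity.* Condition on seeds for which this event holds. The candidates and the refresh times are then fixed. At a refresh, $g_t\in W$. At any other round, candidates covering $g_t$ carry at least half of the total weight, which is positive.

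With probability at least $1-2^{-\kappa}$, the last call to Sample drew such a candidate. Its point $\theta$ almost surely avoided $\{F=0\}$. Then some sampled matrix and some $v\in\mathbb C^r$ satisfy $\|g_t-\hat Uv\|_0\le s'$. The real part of $\hat Uv$ lies in $W$ and agrees with $g_t$ wherever $\hat Uv$ does. Hence $\|g_t-\hat L_t\|_0\le s'$.

The total failure probability is at most $(T^2+T)2^{-\kappa}\le\delta$. ∎

### A.9 Proof of Corollary 3

By Theorem 1, with probability $1-o(1)$ at least $dT/5$ entries of $G-\hat L$ have magnitude at least one. The vectors $\hat S_t$ change at most $Tr^cs/10\le dT/10$ entries. The remaining squared error is at least $dT/10$, and $\sum_t\|g_t\|_2^2=dT$. ∎

### A.10 Proof of Corollary 4

Apply Lemma 1 with $q=196$. It gives at most $n^{3/2}$ colors and $\zeta=4n^{-a}$, where $a=2/(q^4\ln q)$. Put

$$b=\min\Big\{\frac12,\ \frac{a(2-p)}{2p}\Big\},\qquad\tau=\lceil n^b\rceil.$$

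Split each color class into as few pieces of size at most $\tau$ as possible. The coloring remains induced and has at most $n^{3/2}+n^2/\tau\le2n^{2-b}$ colors. Choose the largest $n=q^h$ with $2n^{2-b}\le r$, so that $r=\Theta(n^{2-b})$.

Lemma 2, with Hölder's and Jensen's inequalities, gives

$$\mathbb E\|g_t-Uv_t\|_p^p\le(\zeta d)^{1-p/2}(2\tau d)^{p/2}=O\big(d\,n^{-a(2-p)/4}\big).$$

By Markov's inequality, the optimal rank-$r$ error is at most $dT\,n^{-a(2-p)/8}$ with probability $1-o(1)$.

By (4), with probability $1-o(1)$ the online algorithm has rank $\Omega(n^2)=\Omega(r^{2/(2-b)})$ or error at least $dT/5$. Any sufficiently small $c_p>0$ gives the claim. ∎
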